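# Minimizing Waiting Time until Pickup in Ride and Delivery Services

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet of unit-capacity vehicles, located at arbitrary depots in a metric space, must serve point-to-point requests. Das, Gollapudi, Kim, Panigrahi and Swamy gave constant-factor approximations for the sum of the drop-off times. We consider the sum of the *pickup* times, which leaves out the time that customers spend on their own rides. A schedule can be nearly optimal for drop-off times and arbitrarily bad for pickup times. We give a randomized polynomial-time constant-factor approximation for the total weighted pickup time, with arbitrary weights and any number of vehicles and depots, when all requests are available at time zero. The main structural result is that a single minimum-cost assignment can fix the vehicles and the order of all costly rides in advance, at a constant-factor loss. For unit weights we also allow release times, with pickup times measured from time zero. In that case any $\alpha$-approximation for drop-off times gives a $6\alpha$-approximation for pickup times.

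## 1 Introduction

A taxi customer first waits for a vehicle and then rides in it. When rides are not shared, the dispatcher controls only the wait. Das et al. [6] introduced the multi-vehicle minimum latency problem with point-to-point requests as a model of the customers' side of a ride or delivery service. In their objective, the latency of a request ends at its destination, so it counts both the wait and the ride.

Removing the rides from the objective subtracts a constant. This preserves optimal solutions, but it does not preserve approximation guarantees. Consider two vehicles and three requests, all starting at one depot, with rides of lengths $1$, $M$ and $M^2$. One vehicle takes the longest ride. If the other takes the shortest ride first, the total wait is $2$. In the opposite order it is $2M$. Yet the sums of drop-off times differ by a factor of only $1+O(1/M)$.

Can the waiting time itself be approximated within a constant factor? The usual method for latency problems concatenates tours of geometrically growing lengths, and places a request with ride length $p$ in a tour of length at least $p$. Here an important request may have to be picked up long before time $p$. Its vehicle is then unavailable for many consecutive tours, which affects all the requests nearby. We show that a constant factor is achievable nonetheless.

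### 1.1 Our Contributions

All results hold in arbitrary metrics, with the number of vehicles part of the input.

1. (Section 4) For weighted requests without release times, we give a randomized polynomial-time $O(1)$-approximation for the total weighted pickup time. A minimum-cost assignment builds a partial schedule, the *skeleton*. An exchange argument shows that the remaining requests can be inserted into it cheaply.
2. (Section 5) To find the insertions, we round a linear program for a latency problem in which vehicles charge for their time. The rates depend on the vehicle and do not increase over time.
3. (Section 6) For unit weights, with or without release times, we reduce pickup times to drop-off times at a loss of a factor $6$.

| Requests | Single depot | Multiple depots |
|---|---|---|
| Arbitrary weights, no release times | $O(1)$ | $O(1)$ |
| Unit weights, release times | $54$ | $248$ |

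*Table 1: Expected approximation ratios for total pickup time, measured from time zero. The second row uses the algorithms of [6].*

The problem contains the classical minimum latency problem, so it has no approximation scheme unless P = NP [2]. The constant in the first row is large, and we have not optimized it. We do not resolve the case with both weights and release times.

### 1.2 Related Work

Blum et al. [2] gave the first constant-factor approximation for minimum latency, using tours of geometrically growing lengths. Chakrabarty and Swamy [5] studied time-indexed linear programs for latency problems, and our linear program is of this kind. Post and Swamy [13] obtained the ratio $8.497$ for multiple depots. They also handle weights and service times, but the service time of a node counts toward its own latency.

The closest work is that of Das et al. [6]. For drop-off times with release times, they obtain the ratios $8.978+\epsilon$ for one depot and $41.184+\epsilon$ for multiple depots. We use their model and their symmetric "backtracking" metric. We know of no earlier guarantee for the pickup times of point-to-point requests served by a fleet in a general metric.

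The same distinction appears in machine scheduling. Jäger and Skutella [10] consider the weighted sum of the times at which a fraction $a$ of each job has been processed. They bound the ratio of Smith's rule on identical machines by $1+1/(2a)$. This bound diverges at $a=0$, the case that corresponds to pickup times.

Vehicle-dependent travel costs, without latencies, were studied by Rathinam et al. [14], who give a primal-dual $2$-approximation when the costs are monotonically ordered. Our rounding uses filtering [12] and the tree splitting and matching argument of Even et al. [7]. It also draws on the idea of sampling components and connecting what remains [3, 9], and on the placement of breakpoints along a tour in the construction of shallow-light trees [11].

## 2 Problem Formulation

Let $c$ be a metric with nonnegative integer distances. Distinct points may be at distance zero. Vehicle $i\in\{1,\dots,k\}$ starts at depot $r_i$ at time zero and moves at unit speed. Each of $n$ requests $j$ has a source $s_j$, a destination $d_j$, a ride length $p_j=c(s_j,d_j)$ and a positive integer weight $w_j$.

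A *schedule* partitions the requests into $k$ sequences, called routes. A vehicle serves each request of its route by driving to the source and then directly to the destination. The *pickup time* $\tau_j$ is the time at which the ride begins, and the *drop-off time* is $\tau_j+p_j$. We minimize
$$\sum_j w_j\tau_j .$$
In the version with release times, considered only in Section 6, we also require $\tau_j\ge T_j$ for given numbers $T_j\ge0$, and vehicles may wait.

**Notations.** We fix an optimal schedule, with pickup times $o_j$ and value $\mathrm{OPT}$. We write $x^+=\max\{x,0\}$. All constants hidden by $O(\cdot)$ are absolute.

## 3 LP Framework

We will reduce the weighted problem to the following *slot problem*. Its input consists of:

- a set $Y$ of weighted requests, and a metric $c'$ on $Y\cup\{r_1,\dots,r_k\}$;
- a set of *scales* $t\in\{1,2,4,\dots,t_{\max}\}$;
- a *rate* $\omega_i(t)$ for each vehicle and scale, which is zero or a power of two and is non-increasing in $t$.

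A *slot* is a pair $\sigma=(i,t)$, and its *price* is $t\,\omega_i(t)$. A solution assigns each $j\in Y$ to a slot, whose scale we denote by $t(j)$. For each used slot $(i,t)$, it also specifies a tree containing $r_i$ and the requests assigned to that slot. The tree may contain other nodes. The solution has *stretch* $\gamma$ if each such tree has $c'$-length at most $\gamma t$. Its *cost* is the total price of the used slots plus $\sum_{j\in Y}w_jt(j)$.

In the following linear program, $\sigma=(i,t)$ ranges over slots and $z_\sigma$ is a vector on the edges of the complete graph on $Y\cup\{r_i\}$.

$$
\begin{aligned}
\min\quad &\sum_\sigma t\,\omega_i(t)\,y_\sigma+\sum_{j,\sigma}w_j\,t\,x_{j\sigma} &&\text{(LP)}\\
\text{s.t.}\quad &\textstyle\sum_\sigma x_{j\sigma}=1 &&\forall j\\
&x_{j\sigma}\le y_\sigma\le 1 &&\forall j,\sigma\\
&x_{j\sigma}=0 &&\text{if } c'(r_i,j)>5t\\
&z_\sigma(\delta(S))\ge x_{j\sigma} &&\forall\sigma,\ j\in S\subseteq Y\\
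&c'\cdot z_\sigma\le 5t\,y_\sigma &&\forall\sigma\\
&x,y,z\ge0.
\end{aligned}
$$

It can be solved in polynomial time, using minimum cuts for separation. We use two known results. The first is a polynomial-time version of a theorem of Bang-Jensen, Frank and Jackson [1].

**Theorem 1** (Theorem 3.1 in [13]). *Consider a digraph with root $r$ and nonnegative integer capacities, in which every non-root node has at least as much incoming as outgoing capacity. Given an integer $K\ge0$, one can find in polynomial time out-arborescences rooted at $r$, with integer multiplicities summing to $K$, that together respect the capacities. Each non-root node $v$ lies in $\min\{K,\lambda(r,v)\}$ of them, counted with multiplicity, where $\lambda(r,v)$ is the maximum flow value from $r$ to $v$.*

**Theorem 2** ([8]). *In an undirected graph with nonnegative edge lengths, let $z\ge0$ give capacity at least $1$ to every cut that separates a set of terminals. Then a minimum spanning tree on the terminals, in the shortest-path metric, has length at most twice the length of $z$.*

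We prove the following theorem in Section 5.

**Theorem 3.** *Given a feasible solution of (LP) of value $Z$, a randomized polynomial-time algorithm finds a solution of the slot problem with stretch $258$ and expected cost $O(Z)$.*

## 4 Weighted Requests

Our main result is as follows.

**Theorem 4.** *For weighted point-to-point requests without release times, and any number of vehicles and depots, a randomized polynomial-time algorithm finds a schedule whose expected total weighted pickup time is $O(\mathrm{OPT})$.*

Losing a factor $2$, we assume that all weights are powers of two. A request with $p_j=0$ at distance zero from a depot can be served at time zero without delaying anything, so we remove such requests. Every drop-off time is now at least $1$. Let $t_{\max}$ be the smallest power of two that is at least $2n$ times the largest distance. It bounds all drop-off times in the optimal schedule.

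> **Algorithm 1.**
>
> 1. Compute a minimum-cost assignment in which each request $j$ chooses one of the following, and no vehicle or request is chosen twice:
>    - a vehicle $i$, at cost $w_j\,c(r_i,s_j)$;
>    - a request $h$ with $w_h\ge2w_j$, at cost $w_j\,(p_h+c(d_h,s_j))$;
>    - itself, at cost $w_jp_j$.
> 2. Let $Y$ be the set of requests that choose themselves, and let $X$ be the rest. The *skeleton* is the schedule of $X$ in which each request directly follows its choice. Let $\beta_h$ be the pickup time of $h\in X$ in the skeleton.
> 3. Let $h_i(t)$ be the first request $h$ on the skeleton route of vehicle $i$ with $\max\{\beta_h,p_h\}>t$. Let $\omega_i(t)$ be its weight, or $0$ if there is no such request. For distinct $u,v\in Y\cup\{r_1,\dots,r_k\}$, put $c'(u,v)=c(s_u,s_v)+p_u+p_v$. Here a depot is its own source and has ride length zero.
> 4. Solve (LP) and round it by Theorem 3.
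> 5. Insert the used slots into the skeleton as in Lemma 6.

A request chosen by another request cannot choose itself, and weights at least double along choices. Hence following the choices from any request of $X$ leads to a vehicle, and the skeleton is well defined. Weights at least halve along each skeleton route. As $t$ grows, $h_i(t)$ moves forward on its route, so $\omega_i$ is non-increasing. The metric $c'$ is the backtracking metric of [6].

### 4.1 The Skeleton

**Lemma 5.** $\displaystyle\sum_{h\in X}w_h\beta_h+2\sum_{j\in Y}w_jp_j\le6\,\mathrm{OPT}$.

*Proof.* Let $W_j$ be the total weight of the requests after $j$ on its optimal route. Each of them waits through the ride of $j$, so $\sum_jW_jp_j\le\mathrm{OPT}$. Call $j$ *dominant* if $w_j\ge2W_j$.

Let each dominant request choose the previous dominant request on its optimal route, or its vehicle if there is none. This choice is allowed, and it costs at most $w_jo_j$ by the triangle inequality. Let each other request choose itself, at cost at most $2W_jp_j$. This shows that the minimum assignment cost is at most $3\,\mathrm{OPT}$.

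The assignment cost of $h\in X$ is $w_h$ times the time from the previous skeleton pickup, or from time zero, to $\beta_h$. This time counts toward the pickup times of $h$ and its successors, whose total weight is at most $2w_h$. Thus the left-hand side is at most twice the assignment cost. ∎

**Lemma 6.** *A slot solution with stretch $\gamma$ and cost $C$ can be converted in polynomial time into a schedule of value at most $\sum_{h\in X}w_h\beta_h+(4\gamma+10)C$.*

*Proof.* Consider a used slot $(i,t)$. Doubling and shortcutting its tree gives a tour through $r_i$ and the assigned requests, of $c'$-length at most $2\gamma t$. A vehicle can serve this tour within that time, because the two edges at $j$ pay for driving from $s_j$ to $d_j$ and back.

We insert a detour at the point where vehicle $i$ has completed all skeleton requests before $h_i(t)$, or its whole skeleton route if $h_i(t)$ does not exist. All these requests have $\beta_h,p_h\le t$. So in the skeleton this point is reached by time $2t$, and it lies within distance $2t$ of $r_i$. The vehicle drives to $r_i$, serves the tour and drives back, which takes time at most $(2\gamma+4)t$. Each vehicle makes its detours in increasing order of scale.

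The detour delays skeleton requests of total weight at most $2\omega_i(t)$. It therefore adds at most $(4\gamma+8)\,t\,\omega_i(t)$ to their cost. A request assigned to $(i,t)$ is picked up by time $2t+(2\gamma+4)(1+2+\dots+t)\le(4\gamma+10)t$. ∎

### 4.2 The Exchange Argument

The skeleton ignores the locations of the requests in $Y$, so it may occupy exactly the vehicles that the optimal schedule uses for them. To find substitutes, we follow alternating paths between the two schedules. A short path leads to a nearby vehicle that is cheap to interrupt. A long path pays for interrupting the lightest ride near its start. A potential function bounds these payments over all scales together.

**Lemma 7.** *The optimal value of (LP) is at most $63\,\mathrm{OPT}$.*

*Proof.* For $j\in Y$, let $t(j)$ be the scale with $t(j)/2<o_j+p_j\le t(j)$. Let $Y_{i,t}$ be the set of requests $j\in Y$ with $t(j)=t$ that vehicle $i$ serves in the optimal schedule. The path from $r_i$ through $Y_{i,t}$, in order of service, has $c'$-length at most $3t$. Indeed, its distances between sources sum to at most $t$, its ride lengths sum to at most $t$, and each ride length is counted at most twice.

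*The exchange graphs.* For $h\in X$ put $\lambda_h=\beta_h+o_h$. For each $t=1,2,4,\dots$, define a digraph $G_t$ on the vehicles. It has one arc for each $h\in X$ with
$$\lambda_h\le t/2\quad\text{and}\quad p_h>t .$$
The arc goes from the vehicle that serves $h$ in the skeleton to the vehicle that serves $h$ in the optimal schedule. It has *length* $\lambda_h$ and *weight* $w_h$. The depots of its endpoints are at distance at most $\lambda_h$.

In both schedules, such a ride begins by time $t/2$ and ends after time $t$. This has three consequences.

- (a) All in-degrees and out-degrees are at most one. So the components of $G_t$ are paths and cycles, including single vertices and loops.
- (b) If $Y_{i,t}\neq\emptyset$, then no arc enters $i$, because $i$ completes a request during $(t/2,t]$ in the optimal schedule.
- (c) If the arc of $h$ leaves $i$, then $h=h_i(t)$. If no arc leaves $i$ and $h=h_i(t)$ exists, then $\lambda_h>t/2$. Otherwise $\beta_h\le t/2$ would force $p_h>t$, and $h$ would be an arc.

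*Choosing slots.* Suppose $Y_{i,t}\ne\emptyset$. By (a) and (b), the component of $i$ in $G_t$ is a path starting at $i$.

- If this path has length at most $2t$, call it *short* and let $i'$ be its last vehicle.
- Otherwise call it *long*. Take its minimal initial segment of length greater than $2t$, and let $i'$ be the tail of a minimum-weight arc of this segment.

In both cases $c(r_i,r_{i'})\le2t$. So a path from $r_{i'}$ through $Y_{i,t}$ has $c'$-length at most $5t$, and we assign $Y_{i,t}$ to the slot $(i',t)$. At a given scale, different vehicles $i$ lie in different components and receive different slots. We therefore obtain an integral feasible solution of (LP).

*Prices of short paths.* By (c), such a slot either has price zero or has price $t\,w_h$, where $h=h_{i'}(t)$ and $t<2\lambda_h$. For fixed $h$, these scales sum to at most $4\lambda_h$. The total price is at most $4\sum_{h\in X}w_h\lambda_h$.

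*Prices of long paths.* Fix $\xi\ge0$, and let $G_t^\xi$ consist of the arcs of $G_t$ of weight greater than $\xi$. Let $N_t^\xi$ be the number of its components of length greater than $2t$. Suppose that a slot chosen on a long path has rate greater than $\xi$. By (c), its whole initial segment then lies in $G_t^\xi$. Hence the total price of these slots is at most
$$\int_0^\infty\sum_t t\,N_t^\xi\,d\xi .$$

Define
$$\Phi_t=\sum_{K\text{ component of }G_t^\xi}(\operatorname{length}(K)-t)^+ .$$
Arc lengths are integers, so $\Phi_1=0$. We pass from $\Phi_t$ to $\Phi_{2t}$ in three steps.

1. Replace the subtracted term $t$ by $2t$. The sum decreases by at least $tN_t^\xi$.
2. Delete the arcs with $p_h\le2t$. The sum does not increase, since $x\mapsto(x-2t)^+$ is monotone and superadditive on $x\ge0$.
3. Insert the new arcs one at a time. Each has $t/2<\lambda_h\le t$. An arc within one component increases the sum by at most $\lambda_h$. An arc joining components of lengths $x$ and $x'$ increases it by at most $\lambda_h+2t\le5\lambda_h$, because
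$$(x+x'+\lambda_h-2t)^+\le(x-2t)^++(x'-2t)^++\lambda_h+2t .$$

Each request is inserted at most once, and $\Phi_t\ge0$. Summing over the scales gives
$$\sum_t tN_t^\xi\le5\sum_{h\in X:\,w_h>\xi}\lambda_h .$$
Integrating over $\xi$ bounds the total price of long paths by $5\sum_{h\in X}w_h\lambda_h$.

Altogether, the solution costs at most
$$9\sum_{h\in X}w_h(\beta_h+o_h)+2\sum_{j\in Y}w_j(o_j+p_j)\le 9\,\mathrm{OPT}+9\cdot6\,\mathrm{OPT},$$
where we used Lemma 5. ∎

*Proof of Theorem 4.* By Lemma 7 and Theorem 3, Step 4 finds a slot solution with stretch $258$ and expected cost $O(\mathrm{OPT})$. By Lemmas 5 and 6, the final schedule has expected value $O(\mathrm{OPT})$. The number of scales is polynomial in the input size, so every step takes polynomial time. ∎

## 5 Rounding the Linear Program

We now prove Theorem 3. We first give each request a deadline and a threshold rate. We then partition the requests into inexpensive groups, ignoring the deadlines. Finally, we use the lengths of the groups to pay for the slots needed to meet the deadlines.

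### 5.1 Deadlines and Columns

Let the *deadline* $D_j$ be the smallest scale such that the slots of scale at most $D_j$ carry $x_j$-mass at least $1/2$. More than half of the mass is at scales at least $D_j$, so
$$\sum_jw_jD_j\le2Z.\tag{1}$$

Let $\rho_j$ be the smallest rate such that the slots with scale at most $D_j$ and rate at most $\rho_j$ carry mass at least $1/4$. The *eligible* vehicles of $j$ are
$$E_j=\{i:\ c'(r_i,j)\le5D_j,\ \ \omega_i(D_j)\le\rho_j\}.$$
The minimality of $\rho_j$ and the monotonicity of the rates give, respectively,
$$\sum_{(i,t):\ \omega_i(t)\ge\rho_j}x_{j,(i,t)}\ge\tfrac14,\tag{2}$$
$$\sum_{i\in E_j}\ \sum_{t\le D_j}x_{j,(i,t)}\ge\tfrac14 .\tag{3}$$

For each slot $\sigma=(i,t)$, give both orientations of each edge $e$ capacity $z_{\sigma,e}$. Clear denominators and apply Theorem 1, with $K$ corresponding to $y_\sigma$. This gives weighted trees $F$ containing $r_i$, of total weight $y_\sigma$ and total weighted length at most $10t\,y_\sigma$. The trees containing $j$ have total weight at least $x_{j\sigma}$.

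We turn each tree $F$ into a *column* $P$. The column is a path from $r_i$ through those requests $j$ of $F$ that have $\rho_j\le\omega_i(t)$, obtained by doubling and shortcutting $F$. It has:

- slot $\sigma$ and *level* $\theta(P)=\omega_i(t)$;
- *size* $\ell(P)=t+2c'(F)$, which bounds both its scale and its length;
- weight $y_P$, equal to four times the weight of $F$.

By (2) and the bounds above,
$$\sum_{P\ni j}y_P\ge1\quad\text{for all }j\in Y,\qquad\qquad\sum_Py_P\,\theta(P)\,\ell(P)\le84Z.\tag{4}$$

### 5.2 Grouping the Requests

Both lemmas of this subsection use the following construction. Put $\varepsilon_b=1/(4b^2)$ for $b\ge1$. Given a finite sequence of items with positive masses of total at least $1$, we cut off consecutive *blocks*. Block $b$ ends as soon as its mass reaches $\varepsilon_b$. If its last item alone has mass at least $\varepsilon_b$, we stop and call both this block and this item *final*.

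A non-final block $b$ has mass less than $2\varepsilon_b$, and $\sum_b2\varepsilon_b<1$. So there is always enough mass for the next block, and a final block is eventually reached.

If the items of block $b$ are sampled independently, each with probability $\min\{1,\text{mass}/\varepsilon_b\}$, then none is sampled with probability at most $1/e$. A final item is sampled with certainty.

**Lemma 8.** *Let $U$ be a set of requests. Suppose we are given paths $P$ on subsets of $U$, each of length at most $\ell(P)$, with positive weights $y_P$ such that $\sum_{P\ni j}y_P\ge1$ for all $j\in U$. In randomized polynomial time we can partition $U$ into clusters $Q$ and find numbers $L(Q)$ such that:*

1. *each $Q$ has a spanning tree of length at most $L(Q)$;*
2. *every $j\in Q$ lies on a given path $P$ with $\ell(P)\le L(Q)$;*
3. $\mathbb E\sum_QL(Q)=O\big(\sum_Py_P\,\ell(P)\big)$.

*Proof.* Fix an order of the paths by non-increasing $\ell(P)$. For each $j$, cut the sequence of paths containing $j$ into blocks, using the masses $y_P$. Let $P^b$ be the subsequence of $P$ formed by the requests whose block $b$ contains $P$. Sample each pair $(P,b)$ independently with probability $\min\{1,y_P/\varepsilon_b\}$.

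Every $j$ belongs to some sampled $P^b$, because its final item is sampled. Let $j$ select the one for which $P$ comes earliest in the order. If $j$ is the first request of this $P^b$, make $j$ a root and let it pay $\ell(P)$. Otherwise link $j$ to its predecessor in $P^b$ and let it pay the length of the link.

That predecessor selects either the same $P^b$ or an earlier path. Hence the links form a forest, and the root of the tree of $j$ pays at least the size of the path selected by $j$. Let the clusters be the trees of this forest, and let $L(Q)$ be the total payment in $Q$. This gives properties 1 and 2.

The possible payments in $P^b$ sum to at most $2\ell(P)$. A request makes its payment there only if $(P,b)$ is sampled and nothing is sampled from its first $b-1$ blocks. This has probability at most $(y_P/\varepsilon_b)e^{1-b}$. Property 3 follows because $\sum_bb^2e^{1-b}$ converges. ∎

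A *group* $\Gamma$ is a set of requests together with a slot $(i,t)$ and a connected graph that contains $r_i$ and these requests. It has a *size* $L(\Gamma)$, which is at least $t$ and at least the length of the graph. Its *vehicle* is $i$ and its *level* is $\theta(\Gamma)=\omega_i(t)$.

**Lemma 9.** *In randomized polynomial time we can partition $Y$ into groups such that $\theta(\Gamma)\ge\rho_j$ for all $j\in\Gamma$, and $\mathbb E\sum_\Gamma\theta(\Gamma)L(\Gamma)=O(Z)$.*

*Proof.* For each $j$, list the distinct levels of the columns containing $j$ in increasing order. The mass of a level is the total weight of those columns at that level. Cut this list into blocks. Let $f_j$ be the index of the final block and $\theta_j$ the final level. For a column $P$, define
$$P^b=\{j\in P:\ b<f_j,\ \theta(P)\text{ is in block }b\text{ of }j\},$$
$$P^{b*}=\{j\in P:\ b=f_j,\ \theta(P)=\theta_j\}.$$
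The *leader* of a nonempty set of requests is the request with the largest $\rho_j$, with ties broken in a fixed way.

We place requests into groups in stages $b=1,2,\dots,\max_jf_j$, and a placed request is never moved. Let $a_b(u)$ be the stage in which $u$ was placed if this happened before stage $b$, and let $a_b(u)=b$ otherwise.

The basic operation is to *attach a set $Q$ through $(P,u)$ with size $L$*. It requires that $u\in P$, that $\rho_u\ge\rho_j$ for all $j\in Q$, and that $L\ge\ell(P)$. It also requires a connected graph of length at most $L$ that contains $Q$ and the path $P$.

- If $u$ was placed in an earlier stage, add the unplaced requests of $Q$ and this graph to the group of $u$, and increase its size by $L$.
- Otherwise form a new group of size $L$ from these requests, this graph and the slot of $P$.

In both cases the group has level at least $\rho_u$. So the condition $\theta(\Gamma)\ge\rho_j$ is maintained.

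Stage $b$ has two parts.

**(A)** Sample each column $P$ with $P^b\ne\emptyset$ independently with probability $\min\{1,y_P/\varepsilon_b\}$. If $P$ is sampled, attach $P^b$ through $P$ and the leader of $P^b$, with size $\ell(P)$.

**(B)** For each level $\theta$, let $U=\{j:f_j=b,\ \theta_j=\theta\}$. A column $P$ of level $\theta$ with $P^{b*}\neq\emptyset$ has *type* $a_b(u)\in\{1,\dots,b\}$, where $u$ is the leader of $P^{b*}$. For each $j\in U$, there is a type whose columns containing $j$ have total weight at least $\varepsilon_b/b$. Partition $U$ into $U_1,\dots,U_b$ accordingly.

Apply Lemma 8 to each $U_a$, using the columns of type $a$, shortcut to $U_a$, with weights $b\,y_P/\varepsilon_b$. For each resulting cluster $Q$, property 2 gives a column $P$ of type $a$ that contains the leader of $Q$ and has $\ell(P)\le L(Q)$. Attach $Q$ through $P$ and the leader of $P^{b*}$, with size $2L(Q)$. This is allowed because the leader of $Q$ lies in $P^{b*}$, and the union of $P$ and the tree of $Q$ is connected.

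Part (B) places every $j$ by stage $f_j$. It remains to bound the cost.

We claim that a request placed in stage $b$ joins a group whose level is at most the largest level in the request's block $b$. We argue by induction on $b$. In an attachment of $Q$ through $(P,u)$ in stage $b$, the level $\theta(P)$ lies in block $b$ of $u$ and in block $b$ of every request of $Q$. A new group has level $\theta(P)$. If instead $u$ was placed in stage $a<b$, then the level of its group is at most the largest level in its block $a$. Each level is at most half of any larger level, so this is at most $2^{a-b}\theta(P)$. This proves the claim. It also shows that the attachment increases $\sum_\Gamma\theta(\Gamma)L(\Gamma)$ by at most
$$2^{a_b(u)-b}\,\theta(P)\,L.\tag{5}$$

In each stage before $f_u$, part (A) samples a set containing $u$ with probability at least $1-1/e$, independently of the other stages. For $a\le b\le f_u$ we therefore have $\Pr[a_b(u)\ge a]\le e^{1-a}$. Hence
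$$\mathbb E\big[2^{a_b(u)-b}\big]\le\sum_{a\ge1}2^{a-b}e^{1-a}\le8\cdot2^{-b}.\tag{6}$$

Condition on the stages before $b$, which determine all values $a_b(u)$ and all types. By (5) and Lemma 8, the expected increase in stage $b$ is at most
$$O(b/\varepsilon_b)\sum_Py_P\,\theta(P)\,\ell(P)\,\big(2^{a_b(u_P)-b}+2^{a_b(u_P^*)-b}\big).$$
Here $u_P$ and $u_P^*$ are the leaders of $P^b$ and $P^{b*}$, and the term for an empty set is omitted. These leaders do not depend on any random choice, so (6) applies. By (4), the total expected cost is $O\big(\sum_bb^32^{-b}\big)\cdot Z=O(Z)$. ∎

### 5.3 Meeting the Deadlines

The next lemma serves requests whose eligible vehicles have all been paid for. It is the argument of Even et al. [7], applied to a fractional solution.

**Lemma 10.** *For $S\subseteq Y$ write $E(S)=\bigcup_{j\in S}E_j$. If all requests of a set $U$ have deadline $t$, then in polynomial time we can cover $U$ by trees, one for each $i\in E(U)$, such that the tree of $i$ contains $r_i$ and has length at most $250t$.*

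*Proof.* Contract the depots of $E(U)$ into a root $\bar r$, and compute a minimum spanning tree on $U\cup\{\bar r\}$. Let $m_j$ be the length of the edge from $j$ to its parent. This edge could be replaced by an edge to $\bar r$, so $m_j\le5t$.

Let $S\subseteq U$. By (3), the vector
$$4\sum_{i\in E(S)}\sum_{t'\le t}z_{(i,t')}$$
gives capacity at least $1$ to every cut that separates a request of $S$ from $\bar r$. Its length is at most $40t|E(S)|$. By Theorem 2, there is a connected graph on $S\cup\{\bar r\}$ of length at most $80t|E(S)|$. (A shortest path through $\bar r$ is represented by its two edges.) Replacing the parent edges of $S$ by this graph keeps $U\cup\{\bar r\}$ connected. Hence
$$\sum_{j\in S}m_j\le80t\,|E(S)|.\tag{7}$$

Undo the contraction to obtain one tree per depot. While some tree has length at least $80t$, take a deepest node whose subtree has length at least $80t$. Each branch below this node has length less than $85t$. Collect branches until their total length reaches $80t$, and remove them as one *piece*. A piece is connected and has length between $80t$ and $165t$. Its edges are the parent edges of a set $S$ of requests, and these sets are disjoint for different pieces.

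Join each piece to the vehicles in its set $E(S)$. By (7), any $q$ pieces have at least $q$ neighbors. By Hall's theorem, the pieces can be matched to distinct vehicles. Each vehicle takes what remains of its own tree, its matched piece if it has one, and an edge of length at most $5t$ to that piece. The total length is at most $80t+165t+5t$. ∎

*Proof of Theorem 3.* Apply Lemma 9. Merge groups that have the same vehicle and the same level, adding their sizes and keeping any one of their slots. Let $H(\Gamma)$ be the total size of the groups that have the same vehicle as $\Gamma$ and level at least $\theta(\Gamma)$. Summing geometrically over the levels gives
$$\sum_\Gamma\theta(\Gamma)H(\Gamma)\le2\sum_\Gamma\theta(\Gamma)L(\Gamma).\tag{8}$$

*Positions.* Turn each group into a tour from its depot of length at most $2L(\Gamma)$. For each vehicle, concatenate its tours in decreasing order of level. The *position* $\pi_j$ of $j\in\Gamma$ is $L(\Gamma)$ plus the distance to $j$ along this walk. Each group has its own interval $[0,3H(\Gamma)]$, which contains the positions of its requests. We use three properties.

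- (P1) Over all groups of vehicle $i$, the requests with position at most $t$ lie on one walk of length at most $t$ from $r_i$.
- (P2) If a group $\Gamma$ of vehicle $i$ has a request with position at most $t$, then $\omega_i(t)\le\theta(\Gamma)$. This holds because $t\ge L(\Gamma)$, which is at least the scale of the slot of $\Gamma$.
- (P3) The requests of one group whose positions lie in an interval of length $x$ lie on a path of length at most $x$.

*Markers.* We place *markers* in the intervals, each owned by a vehicle. Initially each interval has one *home marker*, at $0$, owned by the vehicle of the group. The markers cut the intervals into *gaps*.

At scale $t$, a marker is *live* if it is an endpoint of a gap longer than $t/2$. A vehicle is *engaged* if it owns a live marker other than a home marker. When a marker of vehicle $i$ *collects*, all unassigned requests of its group whose positions are within $t$ of the marker are assigned to the slot $(i,t)$.

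For $t=1,2,4,\dots,t_{\max}$, do the following.

1. Every live marker collects.
2. While some unassigned $j$ has $D_j=t$ and some $i\in E_j$ is not engaged, place a marker owned by $i$ at $\pi_j$, in the interval of the group of $j$. The new marker collects.
3. Assign the remaining requests with deadline $t$ to slots of scale $t$ by Lemma 10. All their eligible vehicles are engaged.

Every $j$ is assigned at a scale at most $D_j$. By (1), $\sum_jw_jt(j)\le2Z$.

*Separation of markers.* We claim that, from the end of Step 1 until the end of scale $t$, every unassigned request is farther than $t$ from all markers of its interval. Before Step 1, its gap is longer than $t/2$. For $t=1$ this holds because the gap is the whole interval, and for $t>1$ it holds by induction. So the markers bounding this gap collect in Step 1. New markers collect immediately, and the claim follows.

Consequently, a marker placed at scale $t$ is farther than $t$ from all earlier markers of its interval. In particular it is live, so its owner becomes engaged. Moreover, a marker that is live at some point of scale $t$ keeps an adjacent gap longer than $t/2$ forever, since all later markers are placed farther than $t$ from it. A marker that is not live never becomes live again, because gaps only shrink and $t$ only grows. It follows that at each scale, a vehicle owns at most one live marker besides its home markers.

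*Stretch.* Consider a slot $(i,t)$. By (P1), the requests collected by the home markers of $i$ can be connected to $r_i$ with length $t$. The other live marker of $i$, if there is one, was placed at a request $j$ with $c'(r_i,j)\le5D_j\le5t$. By (P3), the requests it collects can be connected with length $5t+2t$. Step 3 adds at most $250t$. The stretch is therefore at most $258$.

*Prices.* If the slot $(i,t)$ is used, then either a home marker of $i$ collects a request at scale $t$, or $i$ is engaged. In both cases $i$ owns a live marker in the interval of a group $\Gamma$ with $\omega_i(t)\le\theta(\Gamma)$. In the first case this is (P2). In the second case, the marker was placed at some $j\in\Gamma$ with $i\in E_j$ and $D_j\le t$, so
$$\omega_i(t)\le\omega_i(D_j)\le\rho_j\le\theta(\Gamma).$$
Charge the price of the slot to this marker.

Let $g$ be the length of the longest gap adjacent to the marker at the end of the algorithm. The marker is live only at scales $t<2g$, so it is charged at most $4g\,\theta(\Gamma)$. Each final gap is adjacent to at most two markers. Hence the total price is at most
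$$\sum_\Gamma8\,\theta(\Gamma)\cdot3H(\Gamma).$$
By (8) and Lemma 9, its expectation is $O(Z)$. All steps take polynomial time. ∎

## 6 Release-Time Constraints

For unit weights, every ride except the last one on a route delays a request of equal weight. Only the last rides then need special treatment, and a direct reduction also handles release times. As in [6], times are measured from zero and not from the release time.

**Theorem 11.** *Consider unit-weight requests, with or without release times, and a given set of depots. An $\alpha$-approximation algorithm for the total drop-off time on such instances gives a $6\alpha$-approximation algorithm for the total pickup time, using one call and one minimum-cost matching. If the first guarantee holds in expectation, so does the second.*

*Proof.* Write $p(Y)=\sum_{j\in Y}p_j$, and take $T_j=0$ if there are no release times. Find a matching of a subset $X$ of the requests to distinct vehicles $i(j)$ that minimizes
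$$A+(3\alpha-1)\,p(Y),\qquad\text{where}\quad A=\sum_{j\in X}\max\{T_j,\ c(r_{i(j)},s_j)\}$$
and $Y$ is the set of unmatched requests. This is a minimum-cost bipartite matching problem with penalties.

One candidate matches each vehicle to the last request on its optimal route. For this candidate $A\le\mathrm{OPT}$. Also $p(Y)\le\mathrm{OPT}$, since all other rides on a route end before its last pickup. So the minimum is at most $3\alpha\,\mathrm{OPT}$.

Deleting $X$ from the optimal schedule delays no request. Hence the given algorithm, run on $Y$, finds routes with total drop-off time $C\le\alpha(\mathrm{OPT}+p(Y))$. Their total pickup time is $C-p(Y)$.

Let $F_i$ be the time at which vehicle $i$ finishes its route, so that $\sum_iF_i\le C$. The vehicle can be back at its depot by time $2F_i$. It can then pick up its matched request $j$, if any, by time $2F_i+\max\{T_j,c(r_i,s_j)\}$. The total pickup time is at most
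$$C-p(Y)+2C+A\ \le\ 3\alpha\,\mathrm{OPT}+(3\alpha-1)\,p(Y)+A\ \le\ 6\alpha\,\mathrm{OPT}.$$
The bound is linear in $C$, so it also holds in expectation. ∎

The ratios $8.978+\epsilon$ and $41.184+\epsilon$ of [6] now give the second row of Table 1. The rounding in Section 5 may assign a request to a slot much earlier than its deadline, so it does not respect release times. We leave open whether a constant factor is possible with both weights and release times.
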